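# Non-parametric change-point estimation within a nearly saturated linear model: a threshold at $n-p\asymp p^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear model with $p$ regressors and unrestricted coefficients holds up to an unknown time $n$, after which an arbitrary departure with positive mean square is added. We ask by how much $n$ must exceed $p$ for this time to be recoverable. For sub-Gaussian designs the answer is $p^{2/3}$. Above this threshold, an estimator built on forecast errors attains the minimax rate $(n/(n-p))^2$. Below it, even a large change of coefficients can be invisible. At the threshold we compute the limiting minimax detection error. For departures independent of a Gaussian design, we obtain the minimax rate on both sides of the threshold.

*Keywords:* Change detection; Linear model; Many regressors; Minimax rate

## 1 Introduction

Suppose that responses $Y_1,\dots,Y_N$ depend linearly on regressors $Z_i\in\mathbb R^p$ until an unknown time $n$, and that nothing is known afterwards except that they leave this model. Bardet (2025) and Bardet and Maksaei (2026) estimate $n$ by minimizing $a(t)\widehat\sigma^2(t)$, where $\widehat\sigma^2(t)$ is the residual variance of the first $t$ observations and $a$ is a decreasing penalty. In the second paper $p$ is fixed, the stated error is a small power of $\log N$, and the model is defined as soon as $n\ge p+1$. But the later observations need not carry any information on the coefficients, so the linear regime may have only its own $n-p$ residual degrees of freedom to offer. How many are needed to date its end?

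The literature we know does not answer this question. In fixed dimension, the rate $\mathcal O_{\mathbb P}(1)$ is obtained by Bai and Perron (1998) for a change of coefficients, and by Kley *et al.* (2024) for a constant mean followed by an irregular signal. Gupta and Seo (2023) study Chow tests in growing dimension.

High-dimensional localization results assume a second linear model after the break. Rinaldo *et al.* (2021) require sparse coefficients. Gao and Wang (2022) allow dense coefficients and a sparse change, with $p/N$ tending to a limit in $(0,1)$. Cho and Li (2025) allow a dense change and $p\ge N$. Their error is of order $\sqrt{p\log\log N}$ for a change of constant size between coefficients of bounded norm, fixed before a well-conditioned Gaussian design is drawn. These results cover neither an arbitrary departure nor one that is unfavourable for the observed design.

For that problem, we prove that the minimax error is of order
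$$\Big(\frac n{n-p}\Big)^2\qquad\text{when } n-p\gg p^{2/3},$$
and that the break can be undetectable when $n-p\ll p^{2/3}$, however large $N$ is. When $n-p\sim xp^{2/3}$, the errors are Gaussian and the signal-to-noise ratio is $C$, the best sum of the two error probabilities for detecting a break at $n$ is asymptotically $2\Phi(-Cx^{3/2}/4)$. Here $\Phi$ is the standard normal distribution function.

Our estimator needs no sparsity, no bound on the coefficients or on the departure, and no knowledge of the covariance of the regressors. It differs from the penalized criteria above, which miss the optimal rate for $p^{2/3}\ll n-p\ll p^{4/5}$ whatever the decreasing penalty.

Section 2 describes the model and the estimator, Section 3 states the results, and Section 4 contains the proofs.

## 2 Framework and assumptions

Limits are taken as $N\to\infty$, and $n$, $p$ and the model may depend on $N$. Intervals of indices are sets of integers. We write:

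- $d=n-p$, and $\rho(t)=\big(t/(t-p)\big)^2$ for $t>p$;
- $Z(t)$ for the matrix with rows $Z_1',\dots,Z_t'$, $Z=Z(N)$ and $G_t=Z'(t)Z(t)$;
- $\lambda_1(t)\le\dots\le\lambda_p(t)$ for the eigenvalues of $G_t$, and $F(t)=\operatorname{tr}G_t^{-2}$, with $F(t)=\infty$ if $G_t$ is singular;
- $\Pi_J$ for the projection of $\mathbb R^N$ on the coordinates in $J$;
- $P_t$ for the orthogonal projection on $\{y\in\mathbb R^N: Z'y=0,\ y_i=0\text{ for }i>t\}$;
- $\widehat\theta(t)$ for the least squares estimator from the first $t$ observations, and $\widehat\sigma^2(t)=\|P_tY\|^2/(t-p)$.

**Assumption A:** *We observe $Z$ and*
$$Y=Z\theta+D+\varepsilon,\qquad D=(0,\dots,0,\delta_1,\dots,\delta_{N-n})'.\tag{2.1}$$
*For an unknown $\sigma>0$, the $\varepsilon_i/\sigma$ are i.i.d. with a fixed centered law of variance one and finite fourth moment. The vector $\varepsilon$ is independent of $(Z,\theta,\delta)$.*

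**Assumption B:** *For a fixed $C>0$, let $k_0$ be the smallest positive integer such that*
$$\Delta_k:=\sum_{i=1}^k\delta_i^2\ge C\sigma^2k\qquad\text{for all }k_0\le k\le N-n.\tag{2.2}$$
*Then $k_0=\mathcal O_{\mathbb P}(1)$.*

**Assumption C:** *For a fixed $\tau\in(0,1]$, $N\ge(1+\tau)\max(n,p)$.*

**Assumption D:** *$Z_i=AX_i$, where $A$ is an unknown deterministic invertible matrix and all coordinates of all the $X_i$ are i.i.d., with a fixed centered sub-Gaussian law of variance one.*

Assumption A allows $\theta$ and $\delta$ to depend on $Z$. The worst case is therefore taken once the design is given, as with a deterministic design, and Assumption D says that this design is typical. The model includes a change of trend $\delta_k=g(k)$, an additional noise, a change of coefficients $\delta_k=Z_{n+k}'\gamma$, and a switch to a non-linear regression.

**Remark 1.** *Condition (2.2) is the first half of Assumption B in Bardet and Maksaei (2026). Its second half, $\max_{i\le k}\delta_i^2\le\Delta_k/(2p)$, forces $k_0\ge2p$, and we drop it. No result of that paper is used here.*

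For $s>p$ and $J\subset(s,N]$, define
$$\widehat{\mathcal E}(s,J)=\sum_{i\in J}\Big\{\big(Y_i-Z_i'\widehat\theta(s)\big)^2-\widehat\sigma^2(s)\big(1+Z_i'G_s^{-1}Z_i\big)\Big\}.\tag{2.3}$$
When $s\le n$, this is a conditionally unbiased estimator of $\mathcal E_J=\|\Pi_JD\|^2$. For $b\ge s$, we say that the triple $(s,b,h)$ *raises an alarm* if $G_s$ is invertible and
$$\widehat{\mathcal E}\big(s,(b,b+2h]\cap[1,N]\big)>h\,\widehat\sigma^2(s)\big(\rho(s)/h\big)^{1/4}.\tag{2.4}$$

Let $u_0$ be a power of two. The estimator $\widehat n$ is computed in two steps.

1. Let $\widehat u$ be the smallest $u\in\{u_0,2u_0,4u_0,\dots\}$ with $p+u<N$ such that $(p+u,p+u,2u)$ raises an alarm. If there is none, return $\widehat n=N$. Otherwise set $s=b=p+\widehat u$.
2. For $h=\widehat u,\widehat u/2,\dots,1$, replace $b$ by the smallest $b'\in\{b,b+h,b+2h,b+3h\}$ such that $(s,b',h)$ raises an alarm, and keep $b$ if there is none. Return $\widehat n=b$.

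**Remark 2.** *Testing for a break through forecast errors goes back to Chow (1960), who weights them by their inverse covariance matrix. We leave them unweighted, as in the detection problem with unequal variances studied by Laurent et al. (2012). Our Gaussian priors follow the usual lower-bound construction for that problem. A dyadic search followed by interval reduction is also used by Kovács et al. (2024).*

**Remark 3.** *Here is an informal explanation of the rates, for $A=I$. A forecast error has variance about $\sigma^2n/d$, so about $\rho(n)$ of them are needed to see a constant increase of their mean square. They also share the same vector $\widehat\theta(n)-\theta$, whose squared norm fluctuates by about $\sigma^2p/d^{3/2}$. Averaging cannot remove this fluctuation, and it is small only if $d\gg p^{2/3}$.*

## 3 Convergence rates of the estimators

Below, $c$ and $K$ are positive constants depending only on $C$, $\tau$ and the two fixed laws in Assumptions A and D. They may change from line to line.

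**Theorem 3.1.** *Under Assumptions A–D, if $u_0\le d$, then for every $r\ge3$,*
$$\mathbb P(|\widehat n-n|\ge r)\le K\Big(\sqrt{\frac{\rho(n)}r}+\frac{p+u_0}{u_0^{3/2}}\Big)+\mathbb P\Big(k_0>\frac{\tau}{12}\min(r,d)\Big).\tag{3.1}$$
*In particular, if $p^{2/3}\ll u_0\le n-p$, then*
$$\widehat n-n=\mathcal O_{\mathbb P}\Big(\Big(\frac n{n-p}\Big)^2\Big).$$

The only input of the estimator is thus a lower bound $p+u_0$ on $n$. Its error is bounded in probability whenever $\limsup p/n<1$.

Neither the condition $d\gg p^{2/3}$ nor the rate can be improved. This already holds for the change of coefficients
$$Y_i=Z_i'\theta\,\mathbf 1_{i\le n}+\varepsilon_i,\qquad\varepsilon_i\sim\mathcal N(0,1),\tag{3.2}$$
in which $\delta_k=-Z_{n+k}'\theta$ and the law of $\theta$ given $Z$ depends only on $Z(n)$.

**Theorem 3.2.** *Let $p\to\infty$, and let Assumptions C and D hold for the dates considered.*

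*(i) If $\max(d,0)=o(p^{2/3})$, there are models (3.2) satisfying Assumption B, with $\|A'\theta\|\to\infty$ in probability, such that the total variation distance between the laws of $(Z,Y)$ and $(Z,\varepsilon)$ tends to $0$.*

*(ii) Let $p^{2/3}\ll m\ll p$ and $r=o\big((p/m)^2\big)$. There are models $\mathbb P_n$ of the form (3.2), for $n\in(p+m,p+2m]$, satisfying Assumption B uniformly in $n$, such that*
$$\sup_{\widetilde n}\ \frac1m\sum_{n=p+m+1}^{p+2m}\mathbb P_n(|\widetilde n-n|\le r)\longrightarrow0,$$
*where the supremum is over all estimators.*

In case (i), every procedure behaves asymptotically as if there were no break. The transition between the two regimes has an exact profile.

**Theorem 3.3.** *Suppose that the errors are Gaussian, $p\to\infty$ and $d/p^{2/3}\to x\in(0,\infty)$. Under Assumptions A, C and D, consider testing $D=0$ against a break at the given date $n$ satisfying Assumption B.*

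*(i) The test that rejects when $\widehat{\mathcal E}(n,(n,N])>\frac C2\widehat\sigma^2(n)(N-n)$ has both error probabilities at most $\Phi(-Cx^{3/2}/4)+o(1)$, along every sequence of models.*

*(ii) For every $C'>C$, there are sequences of null and alternative models for which the smallest sum of the two error probabilities tends to $2\Phi(-C'x^{3/2}/4)$.*

The penalized residual variance does not attain the optimal rate near the threshold.

**Proposition 3.4.** *Under Assumptions C and D, let $1\ll d\ll p^{4/5}$ and $r=o(d)$. There are models (3.2) satisfying Assumption B with the following property. For every positive non-increasing function $a=a_N$, any minimizer $\bar n$ of $a(t)\widehat\sigma^2(t)$ over a subset of $(p,N]$ containing $N$ satisfies*
$$\liminf\mathbb P(|\bar n-n|>r)\ge1/2.$$

By comparison, the rate $\rho(n)$ in Theorem 3.1 is $o(d)$ as soon as $d\gg p^{2/3}$.

Finally, suppose that $\delta$ is independent of the design, as for a prescribed trend or an additional noise. An early break can then be detected by a preliminary test. As in Gao and Wang (2022), we eliminate $\theta$ by projection. Put $t=p+2u_0$ and $\mathcal K=\{\min(2^ju_0,\lfloor2t/3\rfloor):j\ge1\}$. Set $\check n=p$ if
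$$Q_k:=\frac{\|\Pi_{(t-k,t]}P_tY\|^2}{\|P_tY\|^2}>\frac kt+\Big(\frac k{\rho(t)}\Big)^{1/4}\frac{\sqrt k}t\qquad\text{for some }k\in\mathcal K,\tag{3.3}$$
and $\check n=\widehat n$ otherwise. The minimax rate is now
$$\psi(n)=\begin{cases}\big(n/(n-p)\big)^2&\text{if }n-p\ge p^{2/3},\\ p^{2/3}&\text{if }|n-p|<p^{2/3},\\ p-n&\text{if }p-n\ge p^{2/3}.\end{cases}$$

**Theorem 3.5.** *Let $p\to\infty$ and let the design in Assumption D be Gaussian.*

*(i) Suppose that Assumptions A–C hold, that $\delta$ is independent of $Z$, and that $n\ge p/2$. For every $\eta>0$ there are constants $L,L'$ such that, if $u_0$ is the smallest power of two above $Lp^{2/3}$,*
$$\limsup\mathbb P\big(|\check n-n|>L'\psi(n)\big)\le\eta.$$

*(ii) Let $n_1\ge p/2$ satisfy Assumption C, with $\psi(n_1)\to\infty$, and let $r=o(\psi(n_1))$. There are an integer $w=o(\psi(n_1))$ and models $\mathbb P_n$, for $n\in(n_1,n_1+w]$, such that*
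$$\sup_{\widetilde n}\ \frac1w\sum_{n=n_1+1}^{n_1+w}\mathbb P_n(|\widetilde n-n|\le r)\longrightarrow0.$$
*These models have standard Gaussian errors and $(\theta,\delta)$ independent of $Z$. They satisfy Assumptions A–C uniformly in $n$, with $\tau/2$ in place of $\tau$.*

## 4 Proofs

Our statistics do not depend on $A$, and $A$ may be treated as known in the lower bounds. Replacing $\theta$ by $A'\theta$, we take $A=I$. In the upper bounds we also take $\sigma=1$, by scale invariance.

If $W$ has i.i.d. coordinates with one of our two fixed laws and $M$ is a symmetric matrix, direct expansion gives
$$\mathbb E[W'MW]=\operatorname{tr}M,\qquad\operatorname{Var}(W'MW)\le K\|M\|_F^2.\tag{4.1}$$
For sub-Gaussian coordinates, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) implies
$$\mathbb P\big(|W'MW-\operatorname{tr}M|>y\|M\|_F\big)\le2e^{-cy}\qquad(y\ge1).\tag{4.2}$$

**Lemma 4.1.** *Let $t=p+u$ with $u\ge1$.*

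*(a) The event $\mathcal G_t=\{\lambda_j(t)\ge c(u+j)^2/t\text{ for all }j\le p\}$ has probability at least $1-Ke^{-cu}$. On this event, $\operatorname{tr}G_t^{-1}\le Kt/u$ and $F(t)\le Kt^2/u^3$.*

*(b) If $u\le2p$, then with probability at least $1-K/u$ we have $F(t)\ge cp^2/u^3$ and $\lambda_1(t)\le Ku^2/p$.*

*(c) If $p\to\infty$ and $u/p^{2/3}\to x\in(0,\infty)$, then, in probability,*
$$\frac up\operatorname{tr}G_t^{-1}\to1,\qquad F(t)\to x^{-3},\qquad\|G_t^{-1}\|_{\rm op}\to0.$$

*Proof of Lemma 4.1.* (a) Theorem 1.1 of Rudelson and Vershynin (2009) states that the smallest singular value of a $t\times q$ matrix with our i.i.d. entries, where $q\le t$, satisfies
$$\mathbb P\Big(s_{\min}\le\eta\big(\sqrt t-\sqrt{q-1}\big)\Big)\le(K\eta)^{t-q+1}+e^{-ct}\qquad(\eta>0).$$
Apply it with $\eta=1/(2K)$ to the first $q=p-j+1$ columns of $Z(t)$. By Cauchy interlacing, $\lambda_j(t)\ge s_{\min}^2$. Moreover $\sqrt t-\sqrt{q-1}\ge(u+j)/(2\sqrt t)$. The failure probabilities sum over $j$ to at most $2^{-u}+pe^{-ct}$. The trace bounds follow by summing $(u+j)^{-2}$ and $(u+j)^{-4}$.

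(b) Let $W_j$ be the $j$-th column of $Z(t)$, let $Z_{(j)}$ consist of the other columns, and put $G_{(j)}=Z_{(j)}'Z_{(j)}$. Define
$$\gamma_j=G_{(j)}^{-1}Z_{(j)}'W_j,\qquad R_j=\|W_j-Z_{(j)}\gamma_j\|^2.$$
By block inversion, the $j$-th column of $G_t^{-1}$ is $(1,-\gamma_j')'/R_j$ up to the order of its entries. This gives the standard identities
$$\operatorname{tr}G_t^{-1}=\sum_j\frac1{R_j},\qquad F(t)=\sum_j\frac{1+\|\gamma_j\|^2}{R_j^2}.\tag{4.3}$$

Given $Z_{(j)}$ of full rank, $R_j$ is the quadratic form in $W_j$ of a projection of rank $u+1$. By (4.1), $\mathbb P(R_j>4u,\ \mathcal G_t)\le K/u$. Markov's inequality then shows that, with probability at least $1-K/u$, the event $\mathcal G_t$ holds and at least half of the $R_j$ are at most $4u$. In that case $\operatorname{tr}G_t^{-1}\ge p/(8u)$.

On $\mathcal G_t$, for a large enough constant integer $L$,
$$\sum_{j>Lu}\lambda_j(t)^{-1}\le\frac{3p}{cLu}\le\frac p{16u}.$$
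Hence $\sum_{j\le Lu}\lambda_j(t)^{-1}\ge p/(16u)$. It follows that $\lambda_1(t)\le16Lu^2/p$ and, by Cauchy–Schwarz, that $F(t)\ge p^2/(256Lu^3)$.

(c) Fix $\eta>0$. Each assertion in this paragraph fails with probability smaller than any power of $1/p$, so union bounds over columns are allowed. By (a) and (4.2), all ratios $R_j/u$ are within $\eta$ of $1$. Since $\eta$ is arbitrary, (4.3) shows that $\frac up\operatorname{tr}G_t^{-1}$ is also within $\eta$ of $1$. The same argument applies to every $G_{(j)}$. Given $Z_{(j)}$, the variable $\|\gamma_j\|^2$ is a quadratic form in $W_j$. Its matrix has trace $\operatorname{tr}G_{(j)}^{-1}$ and squared Frobenius norm $\operatorname{tr}G_{(j)}^{-2}$, which is bounded by (a). As $p/u\asymp p^{1/3}$, inequality (4.2) shows that all the $\frac up\|\gamma_j\|^2$ are within $2\eta$ of $1$.

Now (4.3) gives $F(t)=(1+o_{\mathbb P}(1))p^2/u^3$. Finally, $\|G_t^{-1}\|_{\rm op}\le Kt/u^2\to0$ on $\mathcal G_t$. $\square$

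**Lemma 4.2.** *Let $s=p+u$ with $1\le u\le d$, let $1\le h\le2u$ and $b\ge s$, and put $y=(\rho(s)/h)^{1/4}$.*

*(a) If $b+2h\le n$, then $(s,b,h)$ raises an alarm with probability at most $Ky^2$.*

*(b) If $b\le n\le b+h$, then $\mathbb P\big((s,b,h)\text{ raises no alarm},\ k_0\le\tau h/2\big)\le Ky^2$.*

*Proof of Lemma 4.2.* First let $J$ be any subset of $(s,N]$, with $G_s$ invertible. A subscript $J$ selects the rows in $J$. The vector of forecast errors on $J$ is $D_J+B\varepsilon$, where
$$B\varepsilon=\varepsilon_J-Z_JG_s^{-1}Z'\Pi_{(0,s]}\varepsilon,\qquad\Omega:=BB'=I+Z_JG_s^{-1}Z_J'.$$
Since $P_sY=P_s\varepsilon$,
$$\widehat{\mathcal E}(s,J)=\mathcal E_J+2D_J'B\varepsilon+\varepsilon'M\varepsilon,\qquad M=B'B-\frac{\operatorname{tr}\Omega}uP_s.\tag{4.4}$$
The projection $P_s$ has rank $u$ and $BP_s=0$, so
$$\operatorname{tr}M=0,\qquad\|M\|_F^2=\|\Omega\|_F^2+\frac{(\operatorname{tr}\Omega)^2}u.\tag{4.5}$$

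Now take $J=(b,b+2h]\cap[1,N]$. Then $|J|\le4u$, and (4.5) gives $\|M\|_F^2\le5\|\Omega\|_F^2$. By (4.1),
$$\mathbb E\Big[\big(\widehat{\mathcal E}(s,J)-\mathcal E_J\big)^2\ \Big|\ Z,\theta,\delta\Big]\le K\big(\mathcal E_J\|\Omega\|_F+\|\Omega\|_F^2\big).\tag{4.6}$$
Given $Z(s)$, and for $i,j\in J$, the mean of $(Z_i'G_s^{-1}Z_j)^2$ equals $F(s)$ if $i\ne j$, and is at most $K(\operatorname{tr}G_s^{-1})^2$ if $i=j$. Lemma 4.1(a) therefore yields
$$\mathbb E\big[\|\Omega\|_F^2\mathbf 1_{\mathcal G_s}\big]\le K\Big(h\rho(s)+h^2\frac{\rho(s)}u\Big)\le Kh^2y^4.\tag{4.7}$$

We may assume $y\le\min(1,C\tau/6)$, since otherwise the claims are trivial. Outside an event of probability at most $K/u\le2Ky^4$, the event $\mathcal G_s$ holds and $\frac12\le\widehat\sigma^2(s)\le\frac32$. We work outside this exceptional event.

In case (a), $\mathcal E_J=0$ and an alarm implies $\widehat{\mathcal E}(s,J)>hy/2$. Chebyshev's inequality, (4.6) and (4.7) give the bound.

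In case (b), $J$ contains the first $\min(h,N-n)\ge\tau h/2$ indices after $n$. If $k_0\le\tau h/2$, then $\mathcal E_J\ge C\tau h/2$, which is at least twice the threshold in (2.4). The absence of an alarm then implies $|\widehat{\mathcal E}(s,J)-\mathcal E_J|\ge\mathcal E_J/2$. By (4.6), this has conditional probability at most
$$K\big(\|\Omega\|_F/h+\|\Omega\|_F^2/h^2\big).$$
This bound does not involve $\delta$, and its expectation on $\mathcal G_s$ is at most $Ky^2$ by (4.7). $\square$

The next lemma gathers standard tools for the lower bounds. We write $\mathrm{TV}$ for the total variation distance.

**Lemma 4.3.**

*(a) If $\Sigma_0,\Sigma_1\succeq\Sigma\succ0$, then*
$$\mathrm{TV}\big(\mathcal N(0,\Sigma_0),\mathcal N(0,\Sigma_1)\big)\le\tfrac12\big\|\Sigma^{-1/2}(\Sigma_1-\Sigma_0)\Sigma^{-1/2}\big\|_F.$$

*(b) A non-zero centered Gaussian vector $\theta$ satisfies $\mathbb P(\|\theta\|^2\le y\,\mathbb E\|\theta\|^2)\le2\sqrt y$ for all $y>0$.*

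*(c) Suppose that, given $(Z(n),\theta)$, the $\delta_k$ are i.i.d. with second moment $V$ and fourth moment at most $KV^2$. If $\mathbb P(V\ge C'\sigma^2)\to1$ for a constant $C'>C$, then Assumption B holds.*

*(d) For any estimator $\widetilde n$, any law $\mathbb Q$ and any finite family of laws $\mathbb P_n$ indexed by integers,*
$$\sum_n\mathbb P_n(|\widetilde n-n|\le r)\le2r+1+\sum_n\mathrm{TV}(\mathbb P_n,\mathbb Q).$$

*Proof of Lemma 4.3.* (a) With $\Xi=\Sigma_1-\Sigma_0$, the sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{tr}(\Xi\Sigma_0^{-1}\Xi\Sigma_1^{-1})\le\tfrac12\operatorname{tr}(\Xi\Sigma^{-1}\Xi\Sigma^{-1}).$$
Apply Pinsker's inequality.

(b) Write $\|\theta\|^2/\mathbb E\|\theta\|^2=\sum a_jg_j^2$, with $a_j\ge0$, $\sum a_j=1$ and independent standard normal $g_j$. The exponential Markov inequality bounds the probability by $e\prod(1+2a_j/y)^{-1/2}\le e\sqrt{y/2}$.

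(c) On $\{V\ge C'\sigma^2\}$, the event $k_0>l$ requires $\sup_{k\ge l}|\Delta_k/(kV)-1|>1-C/C'$. By the Hájek–Rényi inequality, this has conditional probability $\mathcal O(1/l)$.

(d) At most $2r+1$ of the events $\{|\widetilde n-n|\le r\}$ occur simultaneously, so their $\mathbb Q$-probabilities sum to at most $2r+1$. $\square$

*Proof of Theorem 3.1.* Let $u^*$ and $h_0$ be the powers of two with $u^*\le d<2u^*$ and $r/6<h_0\le r/3$. Consider the following two requirements.

1. The triple $(p+u^*,p+u^*,2u^*)$ raises an alarm, and no triple $(p+u,p+u,2u)$ of Step 1 with $5u\le d$ does.
2. Let $u\in(d/5,d]$ and $h\in[h_0,u]$ be any powers of two, let $s=p+u$, and let $b^*=s+h\lfloor(n-s)/h\rfloor$. Then $(s,b^*,h)$ raises an alarm, and $(s,b',h)$ does not for $b'\in\{b^*-2h,b^*-3h\}$ with $b'\ge s$.

These requirements concern deterministic triples. In the second there are at most three values of $u$, and each satisfies $\rho(s)\le25\rho(n)$. Since $\rho$ is decreasing, Lemma 4.2 shows that the probability that a requirement fails while $k_0\le\tau\min(r,d)/12$ is at most
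$$K\sum_{j\ge0}\Big(\frac{\rho(p+u_0)}{2^ju_0}\Big)^{1/2}+K\sum_{j\ge0}\Big(\frac{\rho(n)}{2^jh_0}\Big)^{1/2}.$$
This is bounded by the first term of (3.1).

Suppose that both requirements hold. The first gives $d/5<\widehat u\le d$, so $b\le n<b+4\widehat u$ after Step 1. Assume that, before a level $h\ge h_0$ of Step 2, we have $b\le n<b+4h$ and $h$ divides $b-s$. Then $b^*$ is one of the four candidates, and the new value of $b$ is $b^*$ or $b^*-h$. Thus $b\le n<b+2h$, which is the hypothesis for the next level.

Once no level $h\ge h_0$ remains, we have $b\le n<b+2h_0$. This also holds directly after Step 1 if $\widehat u<h_0$. The remaining levels increase $b$ by less than $3h_0$ in total. Hence $|\widehat n-n|<3h_0\le r$. $\square$

*Proof of Theorem 3.2.* When $G_t$ is invertible, put $S_t=\Pi_{(0,t]}ZG_t^{-2}Z'\Pi_{(0,t]}$. In model (3.2) with $\theta\sim\mathcal N(0,\mu G_n^{-2})$, the law of $Y$ given $Z$ is $\mathcal N(0,I+\mu S_n)$. For $s\le t$,
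$$\operatorname{tr}(S_sS_t)=\operatorname{tr}(G_s^{-2}G_sG_t^{-2}G_s)=F(t).$$
Consequently
$$\|S_t\|_F^2=F(t),\qquad\|S_s-S_t\|_F^2=F(s)-F(t).\tag{4.8}$$
In particular, $F$ is non-increasing.

(i) Choose an integer $u\ge d$ with $1\ll u\ll p^{2/3}$. By Lemma 4.1(b), $F(n)\ge F(p+u)\to\infty$ in probability.

If $G_n$ is singular, take $\theta$ in its kernel with $\|\theta\|^2=p$, so that $Y=\varepsilon$. Otherwise use the Gaussian prior above with $\mu=F(n)^{-3/4}$. By Lemma 4.3(a) and (4.8), the conditional total variation distance is at most $\frac12F(n)^{-1/4}$. Bounded convergence gives the claim on the joint laws.

For this prior $\mathbb E[\|\theta\|^2\mid Z]=F(n)^{1/4}$, so $\|\theta\|\to\infty$ in probability by Lemma 4.3(b). Assumption B follows from Lemma 4.3(c), with $V=\|\theta\|^2$.

(ii) We may assume that $r$ is a positive integer. Put $f=p^2/m^3$, so that $fm=(p/m)^2$. Choose an integer $v\to\infty$ with $v^3r=o(fm)$. Use the Gaussian prior with $\mu=v/f$, and set $\theta=0$ if $G_n$ is singular. By Lemma 4.1, the event
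$$\mathcal H=\{cf\le F(p+2m)\le F(p+m)\le Kf\}$$
has probability tending to one. On it, $\mathbb E_n[\|\theta\|^2\mid Z]\ge cv$ for all the dates considered. As in (i), Assumption B holds uniformly.

Let $w=v(2r+1)$, which is $o(m)$. Split $(p+m,p+2m]$ into at most $2m/w$ consecutive blocks $(b_j,b_{j+1}]$ of length at most $w$. Condition on $Z\in\mathcal H$. On each block apply Lemma 4.3(d) with $\mathbb Q=\mathcal N(0,I+\mu S_{b_j})$. By Lemma 4.3(a), (4.8) and Cauchy–Schwarz,
$$\begin{aligned}\frac1m\sum_n\mathbb P_n(|\widetilde n-n|\le r\mid Z)&\le\frac2v+\frac{wv}{2mf}\sum_j\sqrt{F(b_j)-F(b_{j+1})}\\&\le\frac2v+\frac{wv}{2mf}\sqrt{\frac{2m}wF(p+m)}\\&\le\frac2v+K\sqrt{\frac{v^3r}{fm}}.\end{aligned}$$
The last bound tends to $0$ and does not depend on $\widetilde n$. $\square$

*Proof of Theorem 3.3.* Convergences of functions of $Z$ are in probability.

(i) Use (4.4) and (4.5) with $s=n$ and $J=(n,N]$. Put $l=N-n\ge\tau n$ and
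$$\Gamma=l^{-1}G_n^{-1/2}Z_J'Z_JG_n^{-1/2}.$$
Given $Z(n)$, this matrix is an average of $l$ i.i.d. matrices with mean $G_n^{-1}$. By (4.1) and Lemma 4.1(c),
$$\mathbb E\big[\|\Gamma-G_n^{-1}\|_F^2\mid Z(n)\big]\le\frac Kl(\operatorname{tr}G_n^{-1})^2\to0,\qquad\operatorname{Var}\big(\operatorname{tr}\Gamma\mid Z(n)\big)\le\frac KlF(n)\to0.$$
The matrices $(\Omega-I)/l$ and $\Gamma$ have the same non-zero eigenvalues. Therefore
$$\frac{\|\Omega\|_F^2}{l^2}\to x^{-3},\qquad\frac{\|\Omega\|_{\rm op}}l\to0,\qquad\frac dp\,\frac{\operatorname{tr}\Omega}l\to1.$$
It follows that $\|M\|_F^2/l^2\to2x^{-3}$ and $\|M\|_{\rm op}/l\to0$. After diagonalizing $M$, Lyapunov's theorem shows that $\varepsilon'M\varepsilon/l$ converges in law to $\mathcal N(0,4x^{-3})$. Since $\widehat\sigma^2(n)\to1$ in probability, the first error probability tends to $\Phi(-Cx^{3/2}/4)$.

Under the alternative, $\mathcal E_J\ge Cl$ with probability tending to one. The term $2D_J'B\varepsilon$ has conditional variance at most $4\|\Omega\|_{\rm op}\mathcal E_J$, so it is $o_{\mathbb P}(\mathcal E_J)$. Thus
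$$\widehat{\mathcal E}(n,J)/l\ge C+\varepsilon'M\varepsilon/l-o_{\mathbb P}(1),$$
which bounds the second error probability.

(ii) For the null model take $\theta=0$ and $\sigma=1$. Put $\mu=C'x^3/2$ and $\eta=\mu p/d^2\to0$. For the alternative take
$$\sigma^2=1-\eta,\qquad\theta\sim\mathcal N(0,\mu G_n^{-2}+\eta G_n^{-1}),\qquad\delta_k=-Z_{n+k}'\theta+\sqrt\eta\,g_k,$$
where the $g_k$ are standard normal and independent of everything else. Set $\theta=0$ if $G_n$ is singular.

By Lemma 4.1(c), the covariance matrix of $\theta$ has trace tending to $2\mu x^{-3}=C'$ and operator norm tending to $0$. Hence $\|\theta\|^2\to C'$ in probability, and Lemma 4.3(c) gives Assumption B.

Given $Z$, the two laws of $Y$ are $\mathcal N(0,I)$ and $\mathcal N(0,I+\mu S_n-\eta P_n)$. Since $S_nP_n=0$, the eigenvalues $e_j$ of $\mu S_n-\eta P_n$ satisfy
$$\max_j|e_j|\to0,\qquad\frac12\sum_je_j^2=\frac{\mu^2F(n)+\eta^2d}2\to\omega^2,\qquad\omega:=\frac{C'x^{3/2}}2.$$
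Under the null, the log-likelihood ratio has the law of
$$\frac12\sum_j\Big(\frac{e_j}{1+e_j}g_j^2-\log(1+e_j)\Big).$$
By Lyapunov's theorem it converges in law to $U\sim\mathcal N(-\omega^2/2,\omega^2)$. The smallest sum of error probabilities therefore tends to $\mathbb E\min(1,e^U)=2\Phi(-\omega/2)$. $\square$

*Proof of Proposition 3.4.* In (3.2), let $\theta$ be an eigenvector of $G_n$ for $\lambda_1(n)$, with $\|\theta\|^2=2C$. Assumption B holds by Lemma 4.3(c). We have $Y=\nu+\varepsilon$ with $\|\nu\|^2=2C\lambda_1(n)$, which is $\mathcal O_{\mathbb P}(d^2/p)$ by Lemma 4.1(b). Since $N-p\ge\tau p$ and $d\ll p^{4/5}$,
$$\widehat\sigma^2(N)=1+\mathcal O_{\mathbb P}\big(p^{-1/2}+d^2/p^2\big)=1+o_{\mathbb P}(d^{-1/2}).\tag{4.9}$$

Take $r$ integer and condition on a design for which $G_{n-r}$ is invertible. This event has probability tending to one. For $t\ge n-r$, the projections $P_t$ increase by mutually orthogonal projections of rank one, which correspond to the recursive residuals of Brown *et al.* (1975). The process $\|P_tY\|^2-(t-p)$ thus starts at $t=n-r$ from a centered $\chi^2_{d-r}$ variable. Its increments are independent of each other and of the starting value, and each is stochastically at least a centered $\chi^2_1$ variable.

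As $r=o(d)$, Kolmogorov's inequality and the central limit theorem give, for every $\eta>0$,
$$\liminf\mathbb P\Big(\min_{|t-n|\le r}\widehat\sigma^2(t)>1+\eta d^{-1/2}\Big)\ge\Phi(-\eta/\sqrt2).$$
Combine this with (4.9) and let $\eta\to0$. With probability at least $\frac12-o(1)$, we have $\widehat\sigma^2(t)>\widehat\sigma^2(N)$ for all $|t-n|\le r$. Since $a(t)\ge a(N)>0$, no such $t$ is then a minimizer. $\square$

*Proof of Theorem 3.5.* (i) Put $m=2u_0$, $t=p+m$ and $y_k=(k/\rho(t))^{1/4}$, so that $y_k^2=m\sqrt k/t$. For large $p$,
$$\min_{k\in\mathcal K}y_k^2\ge L^{3/2},\qquad\sum_{k\in\mathcal K}y_k^{-2}\le KL^{-3/2}.$$

We work in $\mathbb R^t$. Let $\xi$ consist of the first $t$ coordinates of $D+\varepsilon$, and put $e=\xi/\|\xi\|$, $\Pi=\Pi_{(t-k,t]}$ and $q_k=\|\Pi e\|^2$. The event $\xi=0$ has probability tending to zero. The projection $P_t$ is uniformly distributed among those of rank $m$ and is independent of $\xi$. By invariance under the rotations fixing $e$,
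$$\frac{P_tY}{\|P_tY\|}=\sqrt\beta\,e+\sqrt{1-\beta}\,U,$$
where, given $\xi$, the variable $\beta\sim\mathrm{Beta}(m/2,p/2)$ is independent of $U$, which is uniform on the unit sphere of $e^\perp$. Hence
$$Q_k-\frac kt=\beta\Big(q_k-\frac kt\Big)+\zeta_k,\qquad\zeta_k=2\sqrt{\beta(1-\beta)}\,e'\Pi U+(1-\beta)\Big(\|\Pi U\|^2-\frac kt\Big).$$
Given $\xi$, the variable $e'\Pi U$ has second moment at most $q_k/(t-1)$. The variable $\|\Pi U\|^2$ has mean $(k-q_k)/(t-1)$ and variance at most $2k/(t-1)^2$. Therefore
$$\mathbb E[\zeta_k^2\mid\xi,\beta]\le K\big(\beta q_k/t+k/t^2\big).\tag{4.10}$$

- *Suppose $d\ge2u_0$.* Then $\xi$ contains only errors, and the event $\mathcal A=\{\|\xi\|^2\ge t/2\}$ has probability tending to one. We have $\mathbb E[q_k\mathbf 1_{\mathcal A}]\le2k/t$. Applying (4.1) to $\Pi-\frac ktI$ also gives $\mathbb E[(q_k-k/t)^2\mathbf 1_{\mathcal A}]\le Kk/t^2$. By (4.10) and Chebyshev's inequality, the event (3.3) has probability at most $KL^{-3/2}+o(1)$.

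- *Suppose $d\le u_0$.* For large $p$ we have $u_0\le t-n\le\lfloor2t/3\rfloor$, so some $k\in\mathcal K$ satisfies $t-n\le k\le2(t-n)$. Conditioning on $\delta$ gives
$$\|\Pi\xi\|^2=(k+\Delta_{t-n})(1+o_{\mathbb P}(1)),\qquad\|\xi-\Pi\xi\|^2=(t-k)(1+o_{\mathbb P}(1)).$$
By Assumption B and $k\le2t/3$,
$$q_k\ge\frac kt\cdot\frac{1+C/2}{1+C/3}\,(1-o_{\mathbb P}(1)).$$
Thus, with probability tending to one, $q_k-k/t\ge cq_k$ and $\beta\ge m/(2t)$. On this event,
$$\beta(q_k-k/t)\ge c\beta q_k\ge\tfrac c2\,y_k^2\sqrt k/t,$$
which is at least $2y_k\sqrt k/t$ if $L$ is large. By (4.10), the conditional probability that (3.3) fails is then at most
$$K\,\frac{\beta q_k/t+k/t^2}{(\beta q_k)^2}\le Ky_k^{-4}\le KL^{-3}.$$

Take $L\ge1$. If $d<2u_0$, then $|p-n|\le64L^3\psi(n)$, so the output $p$ has the required accuracy. If $d\ge u_0$, then $\psi(n)=\rho(n)$, and (3.1) gives, for large $p$,
$$\mathbb P\big(|\widehat n-n|\ge L'\psi(n)\big)\le K\big(L'^{-1/2}+L^{-3/2}\big)+\mathbb P(k_0>\tau L'/12).$$
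Both outputs are thus accurate when $u_0<d<2u_0$. In the other cases, the two points above show that (3.3) selects an accurate output, except with probability at most $KL^{-3/2}+o(1)$. Choose $L$ and then $L'$ large enough.

(ii) Choose an integer $w$ with $r+1\ll w\ll\psi(n_1)$, and put $T=n_1+w$. Since $w=o(p)$, Assumption C holds with $\tau/2$ for all dates in $(n_1,T]$.

Let $\Lambda>0$. Under $\mathbb P_n$, take $\theta\sim\mathcal N(0,\Lambda I)$ and $\delta_k=(2C+\Lambda\mathbf 1_{n+k>T})^{1/2}g_k$, where the $g_k$ are standard normal. These variables are independent of each other and of $Z$. Since $\delta_k^2\ge2Cg_k^2$, Assumption B holds uniformly in $n$ and $\Lambda$. Given $Z$, the vector $Y$ is centered Gaussian with covariance
$$\Sigma+2C\,\Pi_{(n,N]},\qquad\Sigma=I+\Lambda\big(ZZ'+\Pi_{(T,N]}\big).$$
With $\Pi=\Pi_{(n_1,T]}$, Lemma 4.3(a) gives
$$\max_n\mathrm{TV}(\mathbb P_n,\mathbb P_T)\le C\,\mathbb E\|\Pi\Sigma^{-1}\Pi\|_F.$$
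As $\Lambda\to\infty$, the matrix $\Sigma^{-1}$ converges boundedly to the projection on the kernel of $ZZ'+\Pi_{(T,N]}$, which is $P_T$. We may choose $\Lambda$ as large as we like for each $N$. By Lemma 4.3(d), it therefore suffices to prove $\mathbb E\|\Pi P_T\Pi\|_F^2\to0$.

If $T\le p$, then $P_T=0$ almost surely. For large $p$ this covers the case $p-n_1\ge p^{2/3}$. Otherwise $P_T$ is a uniformly distributed projection of rank $m=T-p$ in $\mathbb R^T$. Its diagonal entries have second moment $m(m+2)/(T(T+2))$, and the squares of all its entries sum to $m$. By exchangeability,
$$\mathbb E\|\Pi P_T\Pi\|_F^2\le\frac{3wm^2}{T^2}+\frac{w^2m}{T(T-1)}.\tag{4.11}$$
If $n_1-p\ge p^{2/3}$, then $\psi(n_1)\le4(n_1-p)$, so $w$ and $m$ are eventually at most $2(n_1-p)$. If $|n_1-p|<p^{2/3}$, they are eventually at most $2p^{2/3}$. In both cases (4.11) is at most $Kw/\psi(n_1)$, which tends to $0$. $\square$

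## References

[1] Bai, J. and Perron, P. (1998). Estimating and testing linear models with multiple structural changes. *Econometrica*, 66, 47–78.

[2] Bardet, J.-M. (2025). A criterion for estimating the largest linear homoscedastic zone in Gaussian data. *Journal of Statistical Planning and Inference*, 235, 106223.

[3] Bardet, J.-M. and Maksaei, N. (2026). Convergence rate of a new non-parametric change-point estimator within a linear model. *Preprint hal-05550979*.

[4] Brown, R.L., Durbin, J. and Evans, J.M. (1975). Techniques for testing the constancy of regression relationships over time. *Journal of the Royal Statistical Society B*, 37, 149–192.

[5] Cho, H. and Li, H. (2025). Covariance scanning for adaptively optimal change point detection in high-dimensional linear models. *Preprint arXiv:2507.02552*.

[6] Chow, G. (1960). Tests of equality between sets of coefficients in two linear regressions. *Econometrica*, 28, 591–605.

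[7] Gao, F. and Wang, T. (2022). Sparse change detection in high-dimensional linear regression. *Preprint arXiv:2208.06326*.

[8] Gupta, A. and Seo, M.H. (2023). Robust inference on infinite and growing dimensional time-series regression. *Econometrica*, 91, 1333–1361.

[9] Kley, T., Liu, Y.P., Cao, H. and Wu, W.B. (2024). Change point analysis with irregular signals. *arXiv:2409.08863*.

[10] Kovács, S., Li, H., Haubner, L., Munk, A. and Bühlmann, P. (2024). Optimistic search: change point estimation for large-scale data via adaptive logarithmic queries. *Journal of Machine Learning Research*, 25.

[11] Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics*, 6, 91–122.

[12] Rinaldo, A., Wang, D., Wen, Q., Willett, R. and Yu, Y. (2021). Localizing changes in high-dimensional regression models. *Proceedings of AISTATS*; arXiv:2010.10410.

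[13] Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. *Communications on Pure and Applied Mathematics*, 62, 1707–1739.

[14] Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, no. 82.
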